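# ON THE DERIVATIVE CONSTRAINTS NEEDED FOR OPTIMAL CONTROL BY DIAGONAL COEFFICIENTS OF ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A semilinear elliptic equation in an $n$-dimensional cube is controlled by its diagonal leading coefficients $k_1,\dots,k_n$. Bounds in $L_m$, $m>n$, are imposed on an arbitrary subset of the derivatives $\partial k_i/\partial x_j$, and each omitted bound is recorded as an arrow $i\to j$ of a graph. If all directed cycles have length at most two and have no exits, the $W^1_p$ estimate holds for every finite $p\ge2$. For every other graph and every $\varepsilon\in(0,1)$, some state with bounded right-hand side belongs to none of $C^\varepsilon$, $W^1_{2+\varepsilon}$, $W^2_{1+\varepsilon}$, provided the permitted ellipticity ratio is large enough. This happens already for the operator $a(y)\partial_x^2+b(z)\partial_y^2+c(x)\partial_z^2$. For three classes of integral functionals of the state, we determine all graphs for which the functional is finite and attains its minimum for all data.*

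Problems of control by coefficients with only pointwise constraints may have no solution [1]. In the paper [2] Tagiyev bounds all nine first derivatives of three diagonal coefficients. He obtains a $W_2^2$ estimate for the state and, from it, optimal controls for functionals growing like $|\nabla u|^r$, $r<6$. For existence alone less is needed: by $H$-convergence [3,4], a bound on the divergence of the matrix can suffice, as in the theory of solenoidal controls [5].

Estimates for coefficients that are only measurable in some of the variables are obtained in the papers [6–9]. The closest is Dong's theorem [9] on hierarchical coefficients, in which each coefficient may be rough in the variables preceding it in a fixed order. Singular solutions for divergence equations are constructed in [10–12], and for nondivergence equations in [12–14]. These results do not decide which individual derivatives have to be bounded.

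Here that question is answered for diagonal coefficients in every dimension. The main result is Theorem 2. It shows that the hierarchical structure is necessary, apart from cycles of length one or two with no exit. Without it no Hölder exponent, and no gradient exponent above 2, is valid for all ellipticity ratios. Theorem 1, proved by the method of [6–9], gives the converse. Theorem 3 gives the criteria for correctness of the control problem.

## 1. Statement of the problem

Let $n\ge2$, $\Omega=(0,1)^n$, $\partial_i=\partial/\partial x_i$ and $\mathcal Lv=-\sum_i\partial_i(k_i\partial_iv)$. The state $u=u(x;\vartheta)$ of a control $\vartheta=(k_1,\dots,k_n,q)$ is the weak solution of

$$\mathcal Lu+f(x,u,q)=f_0(x),\quad x\in\Omega,\tag{1}$$

$$u=0,\quad x\in\partial\Omega.\tag{2}$$

Fix a directed graph $\mathcal G$ on $\{1,\dots,n\}$, with loops $i\to i$ allowed. The set of feasible controls is $V=V_1\times\dots\times V_n\times Q$, where

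$$V_i=\{k_i:\ \nu_i\le k_i\le\mu_i,\ \ \|\partial_jk_i\|_{L_{m_i}(\Omega)}\le d^{(i)}_j\ \text{ whenever } i\not\to j\}\tag{3}$$

and $Q=\{q\in L_2(\Omega):q_0\le q\le q_1\}$. Here $0<\nu_i<\mu_i$, $n<m_i<\infty$, $d_j^{(i)}>0$, $q_0<q_1$ and $f_0\in L_2(\Omega)$. The set in [2] corresponds to $n=3$ and the graph without arrows.

We assume that $f$ is a Carathéodory function with the following properties:

1) $f(x,0,q)=0$, and $f$ is nondecreasing and uniformly Lipschitz in $u$;

2) for each $u\in L_2(\Omega)$ the mapping $q\mapsto f(\cdot,u,q)$ is weakly continuous from $Q$ to $L_2(\Omega)$.

By monotonicity the state exists, is unique, and satisfies $\|u\|_{W_2^1}\le M\|f_0\|_{L_2}$. Constants $M$ do not depend on the control. The problem is to minimize over $V$ the functional

$$J(\vartheta)=\int_\Omega F(x,u,\nabla u)\,dx.\tag{4}$$

For $r\ge2$ let $\mathcal F_r$ be the class of Carathéodory functions with $|F(x,u,\xi)|\le a(x)+C(u^2+|\xi|^r)$ for some $a\in L_1(\Omega)$ and $C>0$. Let $\mathcal F_0$ consist of those $F\in\mathcal F_2$ that do not depend on $\xi$.

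We call $\mathcal G$ **tame** if every directed cycle has length one or two, and every vertex lying on a cycle has exactly one outgoing arrow. Cycles have no repeated vertices. The mean value over a set $B$ is written $\langle\cdot\rangle_B$.

## 2. Estimates for the state

**Theorem 1.** *Let $\mathcal G$ be tame, $k_i\in V_i$, and $v\in\overset{\circ}{W}{}^1_2(\Omega)$. If $\mathcal Lv=\operatorname{div}g$ with $g\in L_p(\Omega)$, $2\le p<\infty$, then*

$$\|\nabla v\|_{L_p(\Omega)}\le M\|g\|_{L_p(\Omega)}.\tag{5}$$

*If in addition $\mathcal G$ has no loops, then the solution of (1), (2) satisfies*

$$\|u\|_{W_2^2(\Omega)}\le M\|f_0\|_{L_2(\Omega)}.\tag{6}$$

**Proof.** *Step 1.* Let $A=\sum a_i\partial_i^2$ have smooth coefficients lying between two positive constants, and put $\gamma=\sum_{i\not\to j}|\partial_ja_i|$. Let $v$ be smooth, and either compactly supported or periodic together with the $a_i$. We prove by induction on $n$ that

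$$\|D^2v\|_2^2\le M(\|Av\|_2^2+\mathcal R),\qquad \mathcal R=\int\gamma|\nabla v||D^2v|.\tag{7}$$

The case $n=1$ is trivial. It suffices to estimate the pure second derivatives.

In a tame graph, a vertex outside the cycles receives arrows only from vertices outside the cycles. Following arrows backwards, we see that one of three cases occurs. In each we define an operator $T$.

- Some vertex $s$ has no incoming arrow. Put $T=a_s\partial_s^2$.
- The graph is a disjoint union of at least two cycles. Put $T=\sum_{i\in\mathcal C}a_i\partial_i^2$, where $\mathcal C$ is one of them.
- The graph is the cycle $1\to2\to1$. Put $T=a_1\partial_1^2$.

Let $S$ be $\partial_s^2$, $T$ and $a_2^{-1}\partial_1^2$ in the respective cases. The weight $\omega=\prod_{i\to i}a_i^{-1}$ satisfies $|\partial_i(\omega a_i)|\le M\gamma$ for every $i$. Apply the identity

$$\int\varphi\,[\partial_i^2v\,\partial_j^2v-(\partial_i\partial_jv)^2]=\int\partial_iv\,[\partial_j\varphi\,\partial_i\partial_jv-\partial_i\varphi\,\partial_j^2v]$$

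with $\varphi=\omega a_i$, $\varphi=\omega a_ia_j$ and $\varphi=1$, respectively. It gives $\int\omega\,(A-T)v\,Sv\ge-M\mathcal R$, and hence $\|Tv\|_2^2\le M(\|Av\|_2^2+\mathcal R)$. Both $T$ and $A-T$ are operators in fewer variables with tame graphs. The induction hypothesis, applied on slices, gives (7).

*Step 2.* Suppose $\gamma=0$. Then $\omega A=\sum\partial_i(\omega a_i\partial_i)$, and $Ah=0$ implies $ASh=0$. Indeed, $S$ commutes with $A$ in the first two cases and with $(a_1a_2)^{-1}A$ in the third.

Let $v\in C_0^\infty(\mathbb R^n)$ and let $B$ be a ball. Write $v=h+w$, where $Ah=0$ in $2B$ and $w=0$ on $\partial(2B)$. The energy estimate and (7) with a cutoff give $\|D^2w\|_{L_2(B)}\le M\|Av\|_{L_2(2B)}$. De Giorgi's theorem gives $\operatorname{osc}_{\delta B}Sh\le M\delta^\sigma\langle|Sh|^2\rangle_B^{1/2}$ for some $\sigma>0$ and all $\delta\le1/2$. In terms of the sharp function and the maximal operator $\mathcal M$,

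$$(Sv)^\#\le M\delta^\sigma(\mathcal M|Sv|^2)^{1/2}+M\delta^{-n/2}(\mathcal M|Av|^2)^{1/2}.$$

For $2<p<\infty$ and small $\delta$, the Fefferman–Stein theorem yields $\|Sv\|_p\le M\|Av\|_p$. The same induction and the Calderón–Zygmund inequality give $\|D^2v\|_p\le M\|Av\|_p$. By cutoffs and the Sobolev embedding, solutions of $Ah=0$ in $3B$ therefore satisfy

$$\sup_{2B}|\nabla h|^2\le M\langle|\nabla h|^2\rangle_{3B}.\tag{8}$$

Estimate (8) also holds for $\mathcal Lh=0$ when each $k_i$ depends only on the $x_j$ with $i\to j$. For smooth coefficients, make the bi-Lipschitz substitution $t_i=\int dx_i/k_i$ at each loop. It turns $-\mathcal L$ into an operator $A$ with the same graph. Measurable coefficients are handled by mollification.

*Step 3.* Extend $k_i\in V_i$ by even reflection and $v$ by odd reflection to 2-periodic functions, and extend $g$ accordingly. On a cube of side $t\le1$, let $\bar k_i$ be the average of $k_i$ over the variables $x_j$ with $i\not\to j$. By (3), the mean of $|k_i-\bar k_i|$ on this cube is at most $Mt^{1-n/m_i}$.

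Given a small ball $B$, take the cube circumscribed about $4B$. Replace $v$ in $4B$ by the solution $v_1$ of $\mathcal Lv_1=0$ with the same boundary values. Then replace $v_1$ in $3B$ by the corresponding solution $h$ for the coefficients $\bar k_i$. Energy estimates, Meyers' higher integrability estimate [10] for $\nabla v_1$, and (8) give

$$\sup_{2B}|\nabla h|^2\le M\langle|\nabla v|^2\rangle_{4B},\qquad \langle|\nabla(v-h)|^2\rangle_{2B}\le\eta\langle|\nabla v|^2\rangle_{4B}+M\langle|g|^2\rangle_{4B},$$

where $\eta\to0$ uniformly as the radius tends to zero.

The real-variable lemma of Caffarelli and Peral [15], in the form of [16], says the following for $2<p<\infty$. If such decompositions exist on all sufficiently small balls with $\eta\le\eta_0(n,p,M)$, then $\|\nabla v\|_p\le M'(\|\nabla v\|_2+\|g\|_p)$. Together with the energy estimate this proves (5).

*Step 4.* If there are no loops, then $|\sum k_i\partial_i^2v|\le|\mathcal Lv|+\gamma|\nabla v|$. With $m=\min m_i>n$ we have, for every $\delta>0$,

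$$\|\gamma\nabla v\|_2\le M\|\nabla v\|_{2m/(m-2)}\le\delta\|D^2v\|_2+M_\delta\|\nabla v\|_2 .$$

Apply (7) to the periodic problem with mollified coefficients and right-hand side, and pass to the limit. This gives $\|v\|_{W_2^2}\le M\|\mathcal Lv\|_2$. By condition 1), $\|\mathcal Lu\|_2\le M\|f_0\|_2$, and (6) follows. Theorem 1 is proved.

**Remark 1.** For $f_0\in L_\infty(\Omega)$ the state is bounded. If $\mathcal G$ is tame, (5) then places it in every $W_p^1(\Omega)$, $p<\infty$, and in every $C^\alpha(\overline\Omega)$, $\alpha<1$, whatever the ratios $\mu_i/\nu_i$.

## 3. Loss of regularity of the state

**Theorem 2.** *Suppose $\mathcal G$ is not tame, and let $0<\varepsilon<1$. Then there exist $f_0\in L_\infty(\Omega)$ and measurable coefficients $k_i$, lying between two positive constants that depend on $\varepsilon$ and $n$, with the following properties. Each $k_i$ depends only on the $x_j$ with $i\to j$. The solution of (1), (2) with $f=0$ belongs to none of the spaces*

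$$C^\varepsilon_{loc}(\Omega),\qquad W^1_{2+\varepsilon,loc}(\Omega),\qquad W^2_{1+\varepsilon,loc}(\Omega).$$

The main construction refines the coefficients on smaller and smaller scales. A refinement that does not involve $x_1$ preserves a coarse value of $\partial_1^2u$. If it multiplies $k_1$ by $\Lambda^2$, it therefore multiplies $k_1\partial_1^2u$ by $\Lambda^2$. A cycle in the graph allows this gain to be repeated.

Successive splitting with preserved means is familiar from laminates [17]. To affect $u$ and $\nabla u$, however, the ratio of successive scales must be nearly as small as possible. We thus need estimates that depend on the ellipticity ratio only through a Poincaré constant. They are obtained from polynomial solutions and lattice differences, an idea taken from periodic homogenization [18,19].

Let the $k_i$ be $\mathbb Z^n$-periodic and lie between two positive constants. Suppose that $k_i$ is independent of $x_i$ and has mean $c_i\in[1,2]$. A *solution* will mean a weak solution of $\mathcal Lv=0$. Put

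$$\rho=1+\sum k_i,\qquad\|v\|_U^2=\int_U\rho v^2,\qquad[v]_U^2=\int_U\sum k_i(\partial_iv)^2 .$$

Assume that, for some $H\ge1$ and all lattice cubes $U$ of side at most 7,

$$\inf_{t\in\mathbb R}\|v-t\|_U\le H[v]_U,\qquad v\in W_2^1(U).\tag{9}$$

In this section $C,c>0$ depend only on $n$, and $K$ denotes a quantity of the form $CH^C$. All three may change from line to line.

The span $\Pi$ of $1$, $x_i$ and $x_ix_j$ ($i\ne j$) consists of solutions. Put

$$N(v;U)=|U|^{-1/2}\inf_{\pi\in\Pi}[v-\pi]_U .$$

Let $\beta=1_{[0,1]}*1_{[0,1]}*1_{[0,1]}$. For a cell $Y=z+[0,1]^n$, $z\in\mathbb Z^n$, put $\chi=\prod_i\beta(x_i-z_i)$. The lattice translates of $\chi$ sum to one. Let $\chi_l$ be obtained from $\chi$ by replacing $\beta$ with $1_{[0,1]}$ in the $l$-th factor. With $\Delta_l$ the unit forward difference in $x_l$, define

$$e_l(v;Y)=\int k_l\,v\,\partial_l^2\chi=\int k_l\,\chi_l\,\Delta_l^2v.\tag{10}$$

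This is a coarse value of $k_l\partial_l^2v$. It vanishes if $v$ is affine or 1-periodic in $x_l$, and equals $c_l$ for $v=x_l^2/2$. If $v$ is a solution near $\operatorname{supp}\chi$, then $\sum_le_l(v;Y)=0$.

**Lemma 1.** *(i) For each $e\in\mathbb R^n$ with $\sum e_i=0$ there is a solution $P_e=\sum e_ix_i^2/(2c_i)+w$, where $w$ has every period of $(k_1,\dots,k_n)$. It satisfies $e(P_e;Y)=e$ and $N(P_e;Y)\le K|e|$.*

*(ii) Let $v$ be a solution in a lattice cube $B$ whose side $R\ge100$ is divisible by 4. Call a cell inner if it lies in the concentric cube of side $R/2$. With $\operatorname{av}$ denoting the average over inner cells,*

$$\operatorname{av}|e(v;Y)|^2\le \frac{K}{R^{2}}N(v;B)^2,\qquad\operatorname{av}N(v-P_{e(v;Y)};Y)^2\le \frac{K}{R^{4}}N(v;B)^2.\tag{11}$$

**Proof.** (i) The equation $\mathcal Lw=\sum k_ie_i/c_i$ has a right-hand side of mean zero, so it has a unique periodic solution of mean zero. By uniqueness, $w$ inherits all periods of the coefficients. Testing with $w-t$ and using (9) gives $[w]_Y\le K|e|$. The assertions follow.

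(ii) Subtracting an element of $\Pi$, we may assume $[v]_B^2=|B|N(v;B)^2$. Let $U^+$ be the cube $U$ enlarged by one layer of cells. Write $\Delta v$ and $\Delta^2v$ for the collections of all first and second differences.

By (9) and the periodicity of $\rho$, we have $\|\Delta v\|_U\le K[v]_{U^+}$ for every lattice cube $U$. Differences of solutions are solutions. Moreover, Caccioppoli's inequality

$$\int\zeta^2\sum k_i(\partial_ih)^2\le4\int\rho\,h^2|\nabla\zeta|^2$$

holds for every solution $h$ and cutoff $\zeta$. Using these facts alternately, we obtain

$$\|\Delta^2v\|_{B'}\le KR^{-1}[v]_B,\qquad[\Delta^2v]_{B'}\le KR^{-2}[v]_B,\tag{12}$$

where $B'$ is the inner cube enlarged by four layers. The first inequality and (10) give the first part of (11).

Now fix an inner cell $Y$, and let $U_0=\operatorname{supp}\chi$, a cube of side 3. We claim that for $U=U_0$ or $U=U_0^+$, and any solution $h$,

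$$[h]_U\le K\|\Delta h\|_{U^+}.\tag{13}$$

The function $\tilde h(x)=\sum_z(\chi h)(x+z)$ is periodic, and

$$h(x)-\tilde h(x)=\sum_z\chi(x+z)\,(h(x)-h(x+z)).$$

Telescoping along lattice paths in $U$ and applying Caccioppoli's inequality gives

$$[h-\tilde h]_U\le C(\|\Delta h\|_U+[\Delta h]_U)\le C\|\Delta h\|_{U^+}.$$

Test the equation for $h$ with $\varphi=\chi(\tilde h-t)$. By periodicity and (9), for a suitable $t$,

$$[\tilde h]_Y^2=\int\sum k_i\partial_i\tilde h\,\partial_i\varphi=\int\sum k_i\partial_i(\tilde h-h)\,\partial_i\varphi\le K[h-\tilde h]_U[\tilde h]_Y .$$

These two estimates prove (13).

Put $h=v-P_{e(v;Y)}-\pi$. Choose $\pi\in\Pi$ so that $\Delta_i\Delta_jh$ ($i\ne j$) and $\Delta_ih$ have mean zero on $Y$. By (10), $\Delta_l^2h$ has mean zero with respect to the weight $k_l\chi_l\le\rho$, whose integral is $c_l$. Hence (9) applies to all these differences with $t=0$ and with $CH$ in place of $H$. Together with (13) this gives

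$$[h]_{U_0}\le K\|\Delta h\|_{U_0^+}\le K[\Delta h]_{U_0^+}\le K\|\Delta^2h\|_{U_0^{++}}\le K[\Delta^2h]_{U_0^{++}}.$$

The components of $\Delta^2h$ and $\Delta^2v$ differ by constants. Summing the squares over $Y$ and using (12) completes (11). Lemma 1 is proved.

**Proof of Theorem 2.** After renumbering, a graph that is not tame contains one of the following:

(A) $1\to1$, $1\to2$;

(B) $1\to2$, $2\to1$, $1\to3$;

(C) $1\to2\to\dots\to\ell\to1$, with $\ell\ge3$.

We may assume that there are no other vertices. Otherwise set the other coefficients equal to 1 and multiply $u$ by $\sin\pi x_i$ for each additional variable. The right-hand side stays bounded because $u$ is bounded.

By the Gagliardo–Nirenberg inequality, a bounded function in $W^2_{1+\varepsilon,loc}$ lies in $W^1_{2+2\varepsilon,loc}$. So only the first two spaces have to be excluded.

*Step 1. Case (A).* We adapt the sector example of [11]. Put the origin at the centre of the square. Let $k_2=1$. Let $k_1=1$ for $|x_1|>|x_2|$ and $k_1=\kappa^2$ elsewhere, and set $\psi_0=\arctan(1/\kappa)$.

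Define $u_0$, odd in $x_1$ and even in $x_2$, by

$$u_0=s^\alpha\frac{\cos\alpha\phi}{\cos(\alpha\pi/4)}\quad\text{for }x_1+\mathrm ix_2=\sqrt2\,se^{\mathrm i\phi},\quad |\phi|\le\pi/4,$$

$$u_0=s^\alpha\frac{\sin\alpha\psi}{\sin\alpha\psi_0}\quad\text{for }x_2+\mathrm ix_1/\kappa=\sqrt{1+\kappa^{-2}}\,se^{\mathrm i\psi},\quad |\psi|\le\psi_0 .$$

This function is continuous and solves the equation in each sector. The fluxes on the diagonals agree if $\tan(\alpha\pi/4)\tan(\alpha\psi_0)=\kappa$. The least positive root $\alpha$ tends to zero with $\kappa$.

Multiplication by a cutoff $\zeta(s)$ with small support, equal to 1 near $s=0$, preserves both matching conditions. Thus $u=\zeta u_0$ has bounded $\mathcal Lu$, and it is the required state for small $\kappa$.

*Step 2. The coefficients in cases (B) and (C).* Fix integers $\Lambda\ge2$ and $R\ge100$, with $R$ divisible by 4. Stage $s=0,1,\dots$ has a length $\tau_s$ and *levels* $b_i=b_i^s\in\{1,\Lambda^2\}$. An *$s$-cell* is a box of the grid with mesh $\tau_s\sqrt{b_i}$ in direction $i$. An *$s$-block* is a box of the grid with mesh $R$ times larger. All grids have a vertex at the origin.

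Each coefficient has a current version $k_i^s$ and an *active set*. The active set is a union of $s$-blocks, on each of which $k_i^s$ equals $b_i$ or $2b_i$. Initially $k_i^0=b_i^0$ and the whole space is active.

A step modifies one or two coefficients. In each $s$-cell of its active set, a modified coefficient takes the values in the table on the indicated part, and this part stays active. On the rest of the cell it takes the constant value that preserves its mean over the cell. There it is *frozen*, that is, never changed again. In the table, $y\in[0,1]^n$ are relative coordinates in the cell, and $\{\cdot\}$ is the fractional part.

| Step | Change of levels | Prescribed values | $\tau_s/(R\tau_{s+1})$ | $\theta$ |
|---|---|---|---|---|
| Mix$(i,j)$ | none | $k_i=b_i$ for $y_j<\frac18$; $k_i=2b_i$ for $\frac18<y_j<\frac14$ | $8$ | $\frac14$ |
| Up | $b_1:1\mapsto\Lambda^2$ | $k_1=\Lambda^2$ for $y_2,y_3<\frac1{8\Lambda}$ | $8\Lambda$ | $\frac1{64\Lambda^2}$ |
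| Down | $b_1:\Lambda^2\mapsto1$ | $k_1=1$ for $y_3<\frac12$ | $8$ | $\frac12$ |
| Pass | $b_1:1\mapsto\Lambda^2$, $b_2:\Lambda^2\mapsto1$ | $k_1=\Lambda^2$ for $y_2<\frac1{8\Lambda^2}$; $k_2=1$ for $\{\Lambda y_3\}<\frac12$ | $8\Lambda$ | $\frac1{16\Lambda^2}$ |

With these lengths, every $s$-cell and every indicated part is a union of $(s+1)$-blocks. A block is called active if it lies in all $n$ active sets. In a cell of an active $s$-block, the active $(s+1)$-blocks fill the fraction $\theta$ of the volume.

The steps are performed in infinitely many rounds.

- In case (B), start with all levels equal to 1. A round is Mix$(2,1)$, Up, Mix$(1,2)$, Down.
- In case (C), start with $b_2=\Lambda^2$ and the other levels equal to 1. A round is Mix$(2,3)$, …, Mix$(n,1)$, Pass, where the Mix steps follow the cycle. After each round, relabel $i$ as $i+1$ modulo $n$, so that the high level is again $b_2$.

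Each coefficient depends only on the permitted variables. In case (B), $k_3\equiv1$. Every other coefficient is eventually frozen at almost every point, which defines $k_i=\lim k_i^s$. A frozen value lies in $[b_i/2,4b_i]$, where $b_i$ is the level before the step. Hence

$$1/2\le k_i\le4\Lambda^2 .$$

All cells of an active $s$-block are treated identically at later steps. On that block, $k_i$ is therefore the restriction of a function periodic with respect to the $s$-cells, with mean $k_i^s$. In the variables $x_i/(\tau_s\sqrt{b_i})$ the equation has coefficients $k_i/b_i$, with means 1 or 2, and the block is a cube of side $R$.

*Step 3. The rescaled coefficients satisfy (9) with $H=C\sqrt{\log\Lambda}$, independently of $R$ and $s$.* In this step $x$ and $k_i$ denote the rescaled quantities.

In case (B) we have $1/2\le k_2\le4$, $k_3=1$ and $k_1=k_1(x_2,x_3)\le4\Lambda^2$. Write $U=I\times U'$. The planar Sobolev inequality gives

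$$\|h-\langle h\rangle_{U'}\|^2_{L_{2p}(U')}\le Cp\|\nabla h\|^2_{L_2(U')}.$$

Also $\|k_1\|_{L_{p/(p-1)}(U')}\le C\Lambda^{2/p}$, because $k_1$ has mean at most 2. Taking $p=2+\log\Lambda$, we obtain

$$\int_{U'}(1+k_1)(h-\langle h\rangle_{U'})^2\le C\log\Lambda\int_{U'}|\nabla h|^2 .$$

The same inequality follows with the $k_1$-weighted mean in place of $\langle h\rangle_{U'}$. Let $W(x_1)$ be this weighted mean of $v(x_1,\cdot)$. Then $\|v-W\|_U^2\le C\log\Lambda\,[v]_U^2$ and $\int_I|W'|^2\le\int_Uk_1(\partial_1v)^2$. The one-dimensional Poincaré inequality for $W$ gives (9).

In case (C) we have $k_i=k_i(x_{i+1})$, $k_1\le4\Lambda^2$, and $k_i\ge1/2$ for $i\ne2$. Let $Z=\{x_3:k_2\ge1/2\}$. Up to and including the next Pass step, $k_2$ is frozen only at values at least $1/2$. That step divides each unit interval into intervals of length at most $1/\Lambda$, and $Z$ fills at least half of each. On such an interval $I$,

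$$\int_Ih^2\le C\int_{I\cap Z}h^2+C\Lambda^{-2}\int_I(h')^2.\tag{14}$$

Let $W$ be the mean of $v$ over those $x_3\in Z$ that lie in the edge of $U$. Then $\int_U(|\nabla W|^2+(v-W)^2)\le C[v]_U^2$. After subtracting a constant from $v$, we thus have $\int_Uv^2\le C[v]_U^2$.

Since the mean of $k_i$ is at most 2, on every edge-parallel segment of $U$ in direction $x_{i+1}$,

$$\int k_iv^2\,dx_{i+1}\le C\int\big(v^2+(\partial_{i+1}v)^2\big)\,dx_{i+1}.\tag{15}$$

For $i\ne1$ this gives $\int_Uk_iv^2\le C[v]_U^2$. For $i=1$, use (14) and then (15) on the set $x_3\in Z$:

$$\int_Uk_1v^2\le C\int_{U\cap\{x_3\in Z\}}k_1v^2+C\Lambda^{-2}\int_Uk_1(\partial_3v)^2\le C[v]_U^2 .$$

So in case (C), inequality (9) holds even with $H=C$.

*Step 4. Passage from one stage to the next.* Take $\tau_0$ so small that, for some 0-cell $Y_0$, the support of the corresponding $\chi$ lies in an open box $O\Subset\Omega$. Let $u$ be a solution in $O$.

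Choose nested cells $Y_0\supset Y_1\supset\dots$ at random. Given $Y_s$, choose uniformly an active $(s+1)$-block $B\subset Y_s$, and then choose uniformly an inner cell $Y_{s+1}$ of $B$. Write $\|\cdot\|_*$ for the root mean square over these choices.

At stage $s$ we apply Lemma 1 to $\tau_s^{-2}v$ in the rescaled variables. Denote the resulting vector (10) on $Y_s$ by $e^s(v)$. In the original variables the seminorm $N$ becomes

$$N_s(v;U)=\tau_s^{-1}\inf_{\pi\in\Pi}\Big\langle\sum k_i(\partial_i(v-\pi))^2\Big\rangle_U^{1/2}.$$

Put $e^s=e^s(u)$, and let $P^s=\sum e_i^sx_i^2/(2k_i^s)+w^s$ be the corresponding solution from Lemma 1(i). Here $k_i^s$ is the value on $Y_s$. Define

$$E_s=\|e^s\|_*,\qquad D_s=\|N_s(u-P^s;Y_s)\|_*,\qquad g_s=\frac{\tau_s}{R\,\tau_{s+1}\sqrt\theta}.$$

For Mix, Up, Down and Pass, the number $g_s$ equals $16$, $64\Lambda^2$, $8\sqrt2$ and $32\Lambda^2$, respectively.

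Given $Y_s$, the average of $N_{s+1}(v;B)^2$ over the active blocks is at most $g_s^2R^2N_s(v;Y_s)^2$. Apply the first part of (11) to $u-P^s$ and the second part to $u$. This gives

$$\|e^{s+1}-e^{s+1}(P^s)\|_*\le Kg_sD_s,\qquad D_{s+1}\le\frac{Kg_s}R\,(E_s+D_s).\tag{16}$$

Suppose $y_l$ does not occur in the table entry for step $s$. Then, on the active $s$-block, the coefficients are periodic in $x_l$ with the mesh of the $(s+1)$-cells. By Lemma 1(i), so is $w^s$. Formula (10) therefore gives the exact relation

$$e_l^{s+1}(P^s)=\frac{k_l^{s+1}}{k_l^s}\,e_l^s.\tag{17}$$

*Step 5. Growth.* We show that $\delta>0$ and $R\le K$ can be chosen so that $D_0\le\delta E_0$ implies

$$D_s\le\delta E_s,\qquad E_{s+1}\ge cg_sE_s\qquad\text{for all }s.\tag{18}$$

Take $\delta=\eta/K$, where $K\ge1$ is the constant in (16) and $\eta=\eta(n)$ is small. As long as $D_s\le\delta E_s$, the first error in (16) is at most $\eta g_sE_s$. Whenever the second inequality of (18) also holds at step $s$, (16) gives $D_{s+1}\le KR^{-1}E_{s+1}$. The first inequality then passes to $s+1$, provided $R\ge K/\delta$. Since $H$ does not depend on $R$, such an $R\le CH^C$ exists. It remains to verify the second inequality at each step.

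Consider Mix$(i,j)$, and put $\tilde e=e^{s+1}(P^s)$ and $\lambda=k_i^{s+1}/k_i^s$. Relation (17) and $\sum\tilde e_l=0$ give

$$\tilde e_i=\lambda e_i^s,\qquad\tilde e_j=e_j^s+(1-\lambda)e_i^s,\qquad\tilde e_l=e_l^s\quad(l\ne i,j).$$

Given $Y_s$, the factor $\lambda$ takes two equally likely values. One is 1, and the other is 2 or $1/2$. Thus $|e^s|/3\le|\tilde e|\le3|e^s|$, and the conditional mean of $\tilde e_j^{\,2}$ is at least $c((e_i^s)^2+(e_j^s)^2)$. For small $\eta$ it follows that

$$\tfrac14E_s\le E_{s+1}\le4E_s,\qquad\|e_j^{s+1}\|_*\ge c(\|e_i^s\|_*+\|e_j^s\|_*)-16\eta E_s.\tag{19}$$

This settles the Mix steps.

Every other step is preceded by fewer than $n$ Mix steps, taken along a path that visits all vertices except at most one. The path ends at $t=1$ before Up and Pass, and at $t=2$ before Down. Iterate (19) along this path and use $\sum_le_l=0$ for a missing vertex. For small $\eta$ we obtain $\|e_t^s\|_*\ge cE_s$ at the start of the step in question.

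That step does not involve $y_t$, and $k_t^{s+1}/k_t^s\ge g_s/128$. Hence (16) and (17) give $E_{s+1}\ge(c/128-\eta)g_sE_s$. This proves (18).

*Step 6. Choice of the state.* Take a stage 0 solution $P_e$ with $e\ne0$. Let $\zeta\in C_0^\infty(\Omega)$ equal 1 near $\overline O$. Since $\partial_ik_i=0$, the function $\mathcal L(\zeta P_e)$ lies in $L_2(\Omega)$, and it vanishes near $\overline O$. Approximate it in $L_2$ by $f_0\in C_0^\infty(\Omega\setminus\overline O)$.

The corresponding state $u$ is a solution in $O$ and is close to $\zeta P_e$ in $W_2^1(\Omega)$. For $\zeta P_e$ itself, $D_0=0<E_0$. So a sufficiently good approximation has $E_0>0$ and $D_0\le\delta E_0$, and (18) applies.

The cell $Y_s$ is uniformly distributed over a family of congruent cells. Let $\Sigma_s$ be their union. Each step multiplies its volume by $2^{-n}\theta$. Each round contains exactly one Up or Pass step. After $j$ rounds we therefore have

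$$E_s\ge(c\Lambda^2)^jE_0,\qquad\tau_s\ge(K\Lambda)^{-j}\tau_0,\qquad|\Sigma_s|\ge(c\Lambda^{-2})^j|Y_0|.\tag{20}$$

Below, $M'$ may depend on $\Lambda$ and $u$ but not on $s$.

If $u\in C^\varepsilon(\overline O)$, then (10) gives $E_s\le M'\tau_s^{\varepsilon-2}$. Comparing with (20) as $j\to\infty$, we get $\Lambda^\varepsilon\le K$.

If $\nabla u\in L_p(O)$ with $p=2+\varepsilon$, integrate by parts once in (10). This gives $|e^s|\le M'\tau_s^{-1}\langle|\nabla u|\rangle_{\operatorname{supp}\chi}$. The supports have bounded overlap, so $E_s\le M'\tau_s^{-1}|\Sigma_s|^{-1/p}$. Comparing with (20), we get $\Lambda^{1-2/p}\le K$.

By Step 3, $K\le C(\log\Lambda)^C$. Both conclusions are therefore false for large $\Lambda$. Theorem 2 is proved.

**Remark 2.** In cases (B) and (C) the coefficient matrix is divergence free, so the operator is in divergence and nondivergence form at once. For $n=3$, case (C) gives weak solutions of

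$$a(y)u_{xx}+b(z)u_{yy}+c(x)u_{zz}=0$$

that lie outside $C^\varepsilon$ and $W^1_{2+\varepsilon}$. By (8), solutions of $a(y)u_{xx}+b(x)u_{yy}+c(x,y)u_{zz}=0$ are locally Lipschitz for all uniformly elliptic measurable $a,b,c$.

**Remark 3.** A loop permits a jump of $k_i$ across a plane $x_i=\mathrm{const}$, and hence a jump of $\partial_iu$. Consequently (6) holds for all data if and only if $\mathcal G$ is tame and has no loops.

## 4. Correctness of the control problem

We call the problem *correct in $\mathcal F_r$* if, for all data allowed in Section 1 and all $F\in\mathcal F_r$, the functional $J$ is finite on $V$ and attains its minimum there.

**Theorem 3.** *(a) The problem is correct in $\mathcal F_0$ if and only if either $\mathcal G$ has no loops, or it has exactly one loop $i\to i$ and $i\to j$ for every $j$.*

*(b) It is correct in $\mathcal F_2$ if and only if $\mathcal G$ has no loops.*

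*(c) Let $2<r<2n/(n-2)$, with any finite $r>2$ allowed for $n=2$. The problem is correct in $\mathcal F_r$ if and only if $\mathcal G$ is tame and has no loops.*

**Proof.** We use the following facts on $H$-convergence [3,4].

- A sequence of symmetric matrix fields $A^s$ lying between two constant positive definite matrices has an $H$-convergent subsequence. Its limit $A$ is symmetric and obeys the same bounds.
- If moreover $v^s\rightharpoonup v$ in $W_2^1$ and $\operatorname{div}(A^s\nabla v^s)$ is precompact in $W_2^{-1}$, then $A^s\nabla v^s\rightharpoonup A\nabla v$ in $L_2$.
- Consider periodic layers, possibly with smooth slow dependence on $x$, whose matrices are diagonal in a fixed orthonormal basis containing the normal. The limit is the harmonic mean in the normal direction and the arithmetic mean in the other directions.

*Sufficiency.* Take a minimizing sequence and put $A^s=\operatorname{diag}(k_i^s)$. Pass to a subsequence along which $A^s$ $H$-converges to $A$, $k_i^s\rightharpoonup k_i\in V_i$, $q^s\rightharpoonup q\in Q$, and $u^s\rightharpoonup u$ in $W_2^1$. By conditions 1) and 2),

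$$h^s:=f_0-f(\cdot,u^s,q^s)\rightharpoonup h:=f_0-f(\cdot,u,q)\quad\text{in }L_2 .$$

Hence $-\operatorname{div}(A\nabla u)=h$.

If $i\not\to i$, then $\operatorname{div}(A^s\nabla x_i)=\partial_ik_i^s$ is precompact in $W_2^{-1}$. So the $i$-th column of $A$ is $k_i\nabla x_i$. Without loops, $A=\operatorname{diag}(k_i)$. With a single loop at $i$, symmetry still forces $A$ to be diagonal, and $\nu_i\le A_{ii}\le\mu_i$. Under the assumption in (a), nothing more is required for $A_{ii}\in V_i$. Thus $u$ is the state of a feasible control. Since $u^s\to u$ in $L_2$, sufficiency in (a) follows.

Without loops we also have $A^s\rightharpoonup A$, so

$$\int A^s\nabla(u^s-u)\cdot\nabla(u^s-u)=\int\big(h^su^s-2A^s\nabla u^s\cdot\nabla u+A^s\nabla u\cdot\nabla u\big)\to0 .$$

Thus $u^s\to u$ in $W_2^1$, which gives sufficiency in (b). Under the assumptions in (c), estimate (6) makes $J$ finite and gives convergence in $W_r^1$.

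*Necessity.* Take $f=0$. Let $\kappa$ be 1-periodic, equal to 1 and 2 on the two halves of the period. In the first three examples the coefficients not mentioned equal 1. We compute the $H$-limit $A$, choose a smooth $z$ vanishing on $\partial\Omega$, and put $f_0=-\operatorname{div}(A\nabla z)$. Then $u^s\to z$ in $L_2$. Correctness for $F=(u-z)^2$ would force $z$ to be a feasible state.

1\. Suppose $1\to1$ but $1\not\to2$. Take $k_1^s=\kappa(sx_1)+x_2$, with $\nu_1=1$, $\mu_1=3$, $d_2^{(1)}=1$. Let $[\nu_i,\mu_i]=[1,1+\delta]$ for $i\ge2$. Then $A=\operatorname{diag}(k^*,1,\dots,1)$, where

$$k^*=x_2+\frac32-\frac1{4x_2+6}.$$

Since $\partial_2k^*>1$, we have $k^*\notin V_1$.

Let $z=\prod\sin\pi x_i$. Suppose $z$ were a feasible state for every $\delta>0$. A weak limit as $\delta\to0$ would give $k_1\in V_1$ with $\partial_1((k_1-k^*)\partial_1z)=0$. Then $(k_1-k^*)\cos\pi x_1$ is independent of $x_1$. Boundedness of $k_1$ near $x_1=1/2$ forces $k_1=k^*$, a contradiction.

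2\. Suppose that $k_1$ and $k_2$ carry no derivative bounds. Take $k_1^s=k_2^s=\kappa(s(x_1+x_2))$ and all $[\nu_i,\mu_i]=[1,2]$. The limit $A$ is constant, and its only nonzero off-diagonal entries are $A_{12}=A_{21}=-1/12$.

If the problem were correct, each $z\in C_0^\infty(\Omega)$ would satisfy $\operatorname{div}((A-\operatorname{diag}k)\nabla z)=0$ for some feasible $k$. Testing with $\varphi$ would give

$$\Big|\int(\partial_1z\,\partial_2\varphi+\partial_2z\,\partial_1\varphi)\Big|\le M\sum_i\int|\partial_iz\,\partial_i\varphi|.\tag{21}$$

By density, (21) would hold for all $z,\varphi\in\overset{\circ}{W}{}^1_2(\Omega)$.

Put $w_\pm=s^{-1}\operatorname{dist}(s(x_1\pm x_2),\mathbb Z)$. Take $z=\zeta(w_++w_-)$ and $\varphi=\zeta(w_+-w_-)$, with $0\ne\zeta\in C_0^\infty(\Omega)$. As $s\to\infty$, the left side of (21) tends to $4\int\zeta^2$ and the right side tends to zero. This is a contradiction. Up to renumbering, examples 1 and 2 cover all graphs excluded in (a).

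3\. Suppose $1\to1$. Take $k_1^s=\kappa(sx_1)$, all $[\nu_i,\mu_i]=[1,2]$, and $z=\prod\sin\pi x_i$. The corrector theorem for periodic layers [4] gives $\partial_1u^s-\frac4{3k_1^s}\partial_1z\to0$ in $L_2$. Therefore $\inf J=0$ for

$$F=(u-z)^2+\Big(|\xi_1-\partial_1z|-\tfrac13|\partial_1z|\Big)^2\in\mathcal F_2 .$$

The value zero would require $u=z$ and then $\partial_1z=0$, so it is not attained. Thus loops are excluded in (b) and (c).

4\. If $\mathcal G$ is not tame, apply Theorem 2 with $\varepsilon<\min(1,r-2)$. Its coefficients are feasible for suitable $\nu_i,\mu_i$, because all constrained derivatives vanish. For this control and $F=-|\xi|^r$ we have $J=-\infty$, so finiteness fails. Theorem 3 is proved.

**Remark 4.** For $n=3$ there are 512 subsets of the nine derivative bounds in [2].

- In $\mathcal F_0$, exactly 112 of them give a correct problem. The two bounds on $\partial_2k_2$ and $\partial_3k_3$ suffice. Adding a bound on $\partial_2k_1$ to these two destroys correctness.
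- In $\mathcal F_2$, exactly 64 do, namely those containing the three bounds on $\partial_ik_i$.
- In $\mathcal F_r$ with $2<r<6$, exactly 37 do. They correspond to the 25 acyclic graphs and the 12 loop-free graphs with a two-cycle having no exit. These are also exactly the cases in which (6) holds for all data. The least number of bounds is five, for example those on $\partial_1k_1$, $\partial_3k_1$, $\partial_2k_2$, $\partial_3k_2$, $\partial_3k_3$.
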